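\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\df}[1]{\textit{#1}}
\def\ep{\varepsilon}
\def\Re{\mathbf{R}}

\title{Where testing for separability becomes hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A group of goods is to be tested for separability on a consumption
data set. If the goods outside the group are observed in at most two
distinct bundles, the test is a cycle condition that can be checked in
polynomial time. With three outside bundles it is NP-complete, even
when there are only three goods. If the subutility and the aggregator
must be concave, the test is NP-hard with three goods and two outside
bundles.
\end{abstract}

\maketitle

\section{Introduction}

Separability is often invoked to set aside a decision that takes few
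values. Labor supply is a standard case: one would like to study a
household's purchases without modeling whether its members work
\citep{browning1991}. This paper determines how much the goods outside
a group must vary before testing the separability of the group becomes
computationally hard.

There are two kinds of nonparametric tests. \cite{varian1983}
characterizes the data that are rationalized by a concave subutility
and a concave aggregator. \cite{cherchye2015} write this test as an
integer program, and prove that it is NP-hard when the number of goods
is unbounded. \cite{quah2014} drops concavity and gives a test that
searches over finitely many orderings. \cite{echenique2014} proves that
the problem without concavity is NP-complete with nine goods. Seven of
these lie outside the group, and the number of distinct outside bundles
in his construction grows with the size of the instance.

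Our results are summarized below. The hardness entries hold for every
fixed number of goods, as long as there are at least two inside the
group and at least one outside.
\begin{center}\medskip
\begin{tabular}{l|l|l}
Outside bundles & Separability & Concave separability\\ \hline
one & polynomial & polynomial\\
at most two & polynomial & NP-hard\\
at most three & NP-complete & NP-hard
\end{tabular}\medskip
\end{center}

The first row is the strong axiom of revealed preference. The last row
strengthens Echenique's theorem: it is enough to have two goods in the
group, and a single outside good that is consumed in the amounts $0$,
$1$ and $2$. Unless P${}={}$NP, neither the number of goods nor the
number of amounts can be lowered. For two outside bundles we give a
revealed preference axiom that characterizes separability with any
number of goods, and that can be checked in cubic time. Thus an exact
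test is tractable for a consumer who either works or does not, and
NP-complete once part-time work also appears in the data.

The middle row shows that the two kinds of tests are hard for different
reasons. Without separability, concavity has no testable content
\citep{afriat1967}. With separability, it turns a polynomial problem
into an NP-hard one. The concave test remains intractable on data that
are known to have an additively separable rationalization.

We borrow two devices from \cite{echenique2014}: a truth value is
encoded as a comparison between two bundles, and bundles placed on a
hyperbola are not ranked by their supporting prices. The argument for
two outside bundles replaces a variable threshold by a constant one, an
idea familiar from the representation of semiorders by \cite{scott1958}.

\section{Testing separability}

A bundle $x=(z,o)$ consists of an \df{inside bundle} $z\in\Re^n_+$ and
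an \df{outside bundle} $o\in\Re^m_+$. A \df{data set} lists $K$
observations with rational entries. In observation $k$ the bundle
$x_k=(z_k,o_k)$ is bought at prices
$(p_k,q_k)\in\Re^n_{++}\times\Re^m_{++}$. A bundle $(z,o)$ is
\df{affordable at $k$} if
$p_k\cdot z+q_k\cdot o\le p_k\cdot z_k+q_k\cdot o_k$. Let
\[Z=\{z_1,\dots,z_K\},\qquad O=\{o_1,\dots,o_K\}.\]

Throughout, \df{increasing} means strictly increasing in each argument.
As in \cite{echenique2014}, a \df{separable rationalization} is a pair
of increasing functions $u$ and $v$ such that
\begin{equation}\label{eq:rat}
v(u(z),o)<v(u(z_k),o_k)
\end{equation}
whenever $(z,o)\neq x_k$ is affordable at $k$.\footnote{The domain of
$u$ is $\Re^n_+$. That of $v$ is $\mathcal I\times\Re^m_+$, for an
interval $\mathcal I$ containing the range of $u$. Nothing changes if
$v$ must be defined on all of $\Re^{1+m}$, since the functions that we
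construct are.} It is \df{concave} if $u$ and $v$ are concave, and
\df{additive} if $v(t,o)=t+w(o)$ for some $w$. If \eqref{eq:rat} is
only required to hold with $\le$, we speak of a \df{weak}
rationalization.

Suppose that $O\subseteq\{o^0,o^1\}$. Define a weighted directed graph
on $Z$, with loops and parallel arcs allowed, as follows. Whenever
$o_k=o^a$ and a bundle $(z,o^b)\in Z\times O$ other than $x_k$ is
affordable at $k$, draw an arc from $z_k$ to $z$ of weight $a-b$. A
\df{balanced cycle} is a nonempty closed walk of total weight zero. It
may repeat vertices and arcs.

\begin{theorem}\label{thm:two}
A data set with $O\subseteq\{o^0,o^1\}$ has a separable rationalization
if and only if it has no balanced cycle. This can be decided in
$\mathcal O(K^3+(n+m)K^2)$ arithmetic operations. If $o^0\le o^1$, as
may be assumed when $m=1$, the rationalization can be taken to be
additive.
\end{theorem}

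\begin{theorem}\label{thm:three}
For data sets with $n=2$, $m=1$ and $O\subseteq\{0,1,2\}$, it is
NP-complete to decide whether a separable rationalization exists.
\end{theorem}

\begin{theorem}\label{thm:concave}
For data sets with $n=2$, $m=1$ and $O\subseteq\{1,2\}$, it is NP-hard
to decide whether a concave separable rationalization exists.
\end{theorem}

The test of Theorem~\ref{thm:two} can be run first, to reject the data
sets that have no separable rationalization at all. This gives the
following.

\begin{corollary}
Unless P${}={}$NP, no polynomial-time algorithm decides concave
separability, even on data sets with three goods and two outside
bundles that are known to have an additive rationalization.
\end{corollary}

\section{Proof}

\subsection{Notation and preliminaries}

Given $u$ and $v$, we write $\succ$ and $\succeq$ for the preference
represented by $v(u(z),o)$. A \df{certificate} consists of a function
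$s:Z\to\Re$ and increasing bijections $g_o:\Re\to\Re$, $o\in O$, such
that
\begin{equation}\label{eq:cert}
g_o(s(z))<g_{o_k}(s(z_k))
\end{equation}
whenever $(z,o)\in Z\times O$ is affordable at $k$ and differs from
$x_k$. The first lemma is a version of the finite test of
\cite{quah2014}, suited to our definition.

\begin{lemma}\label{lem:cert}
A data set has a separable rationalization if and only if it has a
certificate.
\end{lemma}

\begin{proof}
Given $u$ and $v$, let $s$ be the restriction of $u$ to $Z$, and let
$g_o$ extend $v(\cdot,o)$ from the finite set $u(Z)$ to an increasing
bijection.

Conversely, take a certificate and put $V_k=g_{o_k}(s(z_k))$. Let
$\ep\in(0,1)$ be smaller than every positive difference between two
values of $s$, or between two of the $V_k$. In each dimension, let
$\psi$ denote an increasing function with values in $(0,\ep)$. Define
\begin{align*}
u&=\bar s+\psi, & \bar s(z)&=\max\{s(z'):z'\in Z,\ z'\le z\},\\
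v&=\bar v+\psi, & \bar v(t,o)&=\max\{V_j:u(z_j)\le t,\ o_j\le o\}.
\end{align*}
Empty maxima are set to $\min s-1$ and $\min_j V_j-1$ respectively.
Both $u$ and $v$ are increasing.

Let $(z,o)\ne x_k$ be affordable at $k$, and consider any $j$ with
$u(z_j)\le u(z)$ and $o_j\le o$. Then $\bar s(z)>s(z_j)-\ep$, so some
$z'\in Z$ has $z'\le z$ and $s(z')\ge s(z_j)$. The bundle $(z',o_j)$ is
affordable at $k$. It differs from $x_k$, because no other affordable
bundle is $\ge x_k$. Hence $V_j\le g_{o_j}(s(z'))<V_k$. It follows that
$\bar v(u(z),o)<V_k-\ep$, and so $v(u(z),o)<V_k<v(u(z_k),o_k)$.
\end{proof}

Only the ordering of the numbers $g_o(s(z))$ matters. So a certificate
amounts to a table of integers between $1$ and $K^2$, indexed by
$Z\times O$, that satisfies \eqref{eq:cert} and ranks $Z$ in the same
way for every $o$. Testing separability is therefore in NP.

Observations $(X_k,P_k)$ of bundles and positive prices in $\Re^d$
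satisfy the \df{strong axiom} if the following holds: in any cyclic
sequence of observations where each bundle is affordable at the
preceding observation, all the bundles are equal. The second lemma is
due to \cite{matzkin1991}. We include a proof of the form that we need.

\begin{lemma}\label{lem:MR}
Under the strong axiom there are numbers $\lambda_k>0$ and a concave
increasing $F:\Re^d\to\Re$ such that
$F(X)<F(X_k)+\lambda_kP_k\cdot(X-X_k)$ for all $k$ and all $X\neq X_k$.
\end{lemma}

\begin{proof}
List the distinct observed bundles so that any of them that is
affordable at $k$, other than $X_k$, comes after $X_k$. We choose
numbers with $\phi(X_j)<\phi(X_k)+\lambda_kP_k\cdot(X_j-X_k)$ whenever
$X_j\ne X_k$, going down the list. On reaching $X$, take $\phi(X)$ low
enough to meet the inequalities of the observations at earlier bundles.
Then, for each $k$ with $X_k=X$, take $\lambda_k$ large enough to meet
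the inequalities in which $X_j$ is earlier. This is possible because
such an $X_j$ is not affordable at $k$. For small $\ep>0$, the function
\[F(X)=\min_k\big\{\phi(X_k)+\lambda_kP_k\cdot(X-X_k)-\ep\|X-X_k\|_1\big\}\]
is concave and increasing, has $F(X_k)=\phi(X_k)$, and is as required.
\end{proof}

\subsection{Two outside bundles}

We prove Theorem~\ref{thm:two}. Suppose first that there is a
certificate. Write $g_a$ for $g_{o^a}$, taking $g_0=g_1$ if $O$ has one
element. Let $G=g_0^{-1}\circ g_1$, so that $g_a=g_0\circ G^a$ for
$a=0,1$. For an arc from $z_k$ to $z$ of weight $a-b$,
inequality~\eqref{eq:cert} says that
\[s(z)<G^{a-b}(s(z_k)).\]
All powers of $G$ are increasing, so these inequalities can be composed
along a walk. A balanced cycle through $z$ would give
$s(z)<G^0(s(z))=s(z)$. Hence there is none.

Suppose now that there is no balanced cycle. We claim that
\begin{itemize}
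\item[$(*)$] in each strongly connected component, the simple cycles
all have positive weight, or all have negative weight.
\end{itemize}
No cycle has weight zero. If a component has cycles of both signs, take
a closed walk that meets one of each. By inserting many copies of one
cycle or the other, we get two closed walks from a common vertex, with
integer weights $\alpha>0$ and $-\beta<0$. Following the first $\beta$
times and the second $\alpha$ times gives a balanced cycle. This proves
$(*)$.

Next we obtain a certificate from $(*)$. For each component $C$, choose
$\sigma_C\in\{1,-1\}$ to be the sign of its cycles, and $\sigma_C=1$ if
it has none. Give an arc of weight $a-b$ inside $C$ the length
\begin{equation}\label{eq:length}
\sigma_C(a-b)-1/K.
\end{equation}
A simple cycle has at most $K$ arcs, so no cycle has negative length.
Let $d(z)$ be the length of a shortest path in $C$ from a fixed vertex
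of $C$ to $z$. Then $|d(z)|\le K$, and every arc inside $C$ satisfies
\[d(z)+\sigma_Cb<d(z_k)+\sigma_Ca.\]
Number the components with distinct integers $\iota(C)$, so that arcs
between components lead to lower numbers. For $z\in C$ set
\[s(z)=d(z)+(2K+3)\iota(C),\qquad g_a(s(z))=s(z)+\sigma_Ca.\]
Values of $s$ in different components differ by at least $3$, and are
ordered as $\iota$ is. So each $g_a$ is well defined and increasing on
$s(Z)$, and extends to an increasing bijection. For the same reason,
\eqref{eq:cert} holds on the arcs between components as well. We have a
certificate.

Separability, the absence of balanced cycles, and $(*)$ are thus
equivalent. The graph has at most $2K^2$ arcs and is built in
$\mathcal O((n+m)K^2)$ operations. A component satisfies $(*)$ exactly
when, for one of the two signs, the lengths \eqref{eq:length} admit no
negative cycle. The Bellman--Ford algorithm checks this for all
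components in $\mathcal O(K^3)$ operations.

Finally, let $o^0\le o^1$. An arc of weight $-1$ arises when $o_k=o^0$
and $(z,o^1)$ is affordable at $k$. Then $(z,o^0)$ is strictly cheaper
than $x_k$, so there is a parallel arc of weight $0$. Replacing such
arcs one at a time would turn a negative cycle into a balanced one.
Hence $\sigma_C=1$ for all $C$, and the certificate has
$g_a(s(z))=s(z)+a$. Define $\bar s$ as in Lemma~\ref{lem:cert} and
$\bar w(o)=\max\{a:o^a\in O,\ o^a\le o\}$, now giving empty maxima a
very negative value. Let $(z,o)\ne x_k$ be affordable at $k$. Either
one of the two maxima is empty, or they are attained at an affordable
bundle of $Z\times O$ other than $x_k$. In both cases
\[\bar s(z)+\bar w(o)<\bar s(z_k)+\bar w(o_k).\]
Since $\bar s$ and $\bar w$ take finitely many values, adding a
uniformly small increasing function to each gives an additive
rationalization. \qed

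\subsection{Construction for three outside bundles}

We prove Theorem~\ref{thm:three} by a reduction from monotone
satisfiability, which is NP-complete \citep{gold1978,garey1979}. An
instance has variables $\xi_1,\dots,\xi_N$ and clauses $C_1,\dots,C_L$.
Each clause is either \df{positive}, a disjunction of variables, or
\df{negative}, a disjunction of negated variables. We list the positive
clauses first, and put $W=2N+2$.

Inside bundles will be arranged in levels, and the levels in $L$ rows
of length $W$. A change of $o$ between $0$ and $1$ carries truth values
from one row to the next. A change between $1$ and $2$ carries a
comparison along a row, and is used to check a clause.

\subsubsection{Step 1: Levels and links.}

Let $p^1=(3,1)$, $p^2=(2,2)$, $p^3=(1,3)$ and
$(\mu_1,\mu_2,\mu_3)=(6,8,6)$. The table gives the \df{excess}
$p^i\cdot y-\mu_i$ of five points $y$.
\[\begin{array}{c|ccccc}
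 &(0,6)&(1,3)&(2,2)&(3,1)&(6,0)\\ \hline
p^1&0&0&2&4&12\\
p^2&4&0&0&0&4\\
p^3&12&4&2&0&0
\end{array}\]
The \df{levels} are the integers $\ell=(t-1)W+\pi$, where
$t\in\{1,\dots,L\}$ is the row and $\pi\in\{1,\dots,W\}$ the position.
Each level has three points $y^1,y^2,y^3$, not always distinct, which
depend on its position. Here $\nu=1,\dots,N$.
\[\begin{array}{l|l|ccc}
\text{position}&\text{type}&y^1&y^2&y^3\\ \hline
1\text{ or }W&\text{terminal}&(1,3)&(1,3)&(6,0)\\
2\nu&\text{level of }\xi_\nu&(0,6)&(2,2)&(6,0)\\
2\nu+1&\text{spacer}&(0,6)&(3,1)&(3,1)
\end{array}\]
The bundles of level $\ell$ are $z^i_\ell=y^i+(\ell,\ell)$. From the
tables, every bundle $z$ of level $\ell$ satisfies
\begin{equation}\label{eq:excess}
p^i\cdot z=\mu_i+4\ell+e,\quad\text{with $e=0$ if $z=z^i_\ell$, and
$e\ge2$ otherwise.}
\end{equation}
In particular $\min_i(p^i\cdot z-\mu_i)=4\ell$, so different levels
have no bundle in common.

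Let $\Delta=\ell'-\ell$ be $W$ or $1$. Put $a=0$ if $\Delta=W$ and
$a=1$ if $\Delta=1$. The \df{link} $(\ell,\ell';i,j)$, of length
$\Delta$, is the pair of observations
\[\begin{array}{ll}
(z^i_{\ell'},\,a)&\text{at prices }(p^i,\,4\Delta-1),\\
(z^j_{\ell},\,a+1)&\text{at prices }(p^j,\,4\Delta+1).
\end{array}\]
By \eqref{eq:excess}, the bundle $(z^i_\ell,a+1)$ costs one unit less
than the chosen bundle in the first observation. So does
$(z^j_{\ell'},a)$ in the second. We call these bundles the \df{targets}
of the two observations.

\begin{lemma}\label{lem:link}
If $u$ and $v$ weakly rationalize the link $(\ell,\ell';i,j)$, then
\begin{equation}\label{eq:link}
u(z^i_\ell)\ge u(z^j_\ell)\ \Longrightarrow\ u(z^i_{\ell'})>u(z^j_{\ell'}).
\end{equation}
\end{lemma}

\begin{proof}
Utility is increasing, so a strictly cheaper bundle is strictly worse
than the chosen one. Under the hypothesis of \eqref{eq:link},
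\[(z^i_{\ell'},a)\succ(z^i_\ell,a+1)\succeq(z^j_\ell,a+1)\succ(z^j_{\ell'},a).\qedhere\]
\end{proof}

\subsubsection{Step 2: Links do not interfere.}

\begin{lemma}\label{lem:converse}
Consider a data set made of links, in which at most one link of each
length starts at any level. Let $s$ give each bundle of level $\ell$ a
value in $J_\ell=(\ell-\frac12,\ell+\frac12)$. If \eqref{eq:link} holds
for every link with $s$ in place of $u$, then the data set has a
separable rationalization.
\end{lemma}

\begin{proof}
For $\Delta\in\{1,W\}$ we define an increasing bijection $G_\Delta$ of
$\Re$ that maps $J_\ell$ onto $J_{\ell+\Delta}$ for every integer
$\ell$. For each link $(\ell,\ell';i,j)$ of length $\Delta$ we require
\begin{equation}\label{eq:G}
G_\Delta(s(z^i_\ell))<s(z^i_{\ell'}),\qquad
G_\Delta(s(z^j_\ell))>s(z^j_{\ell'}).
\end{equation}
At most one link constrains $G_\Delta$ on $J_\ell$, and its
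requirements can be met. If $s(z^i_\ell)<s(z^j_\ell)$, send the first
value near the bottom of $J_{\ell'}$ and the second near the top.
Otherwise $s(z^j_{\ell'})<s(z^i_{\ell'})$ by \eqref{eq:link}, and we
send both values strictly between these two numbers.

Let $g_0$ be the identity, $g_1=G_W$ and $g_2=G_W\circ G_1$. Then
$g_{a+1}=g_a\circ G_\Delta$ for both kinds of link. So \eqref{eq:G}
gives \eqref{eq:cert} when $(z,o)$ is the target of observation $k$.

It remains to consider the other affordable bundles. Put $\omega(0)=0$,
$\omega(1)=W$ and $\omega(2)=W+1$. If $z$ has level $\ell$, then
$g_o(s(z))\in J_{\ell+\omega(o)}$. Call $\ell+\omega(o)$ the
\df{height} of $(z,o)$. It suffices to show that every affordable
bundle in $Z\times O$, apart from $x_k$ and its target, has lower
height than $x_k$.

Let $z_k$ have level $\ell_k$, and let observation $k$ have prices
$(p^i,4\Delta\pm1)$ and $o_k\in\{a,a+1\}$. Take an affordable $(z,o)$
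with $z$ of level $\ell$, and put $D=\ell-\ell_k+\Delta(o-o_k)$. By
\eqref{eq:excess}, affordability reads
\begin{equation}\label{eq:afford}
4D+e\pm(o-o_k)\le0.
\end{equation}
Since $D$ is an integer, $e\ge 0$ and $|o-o_k|\le2$, we get $D\le0$.
The increments of $\omega$ are $W$ and then $1<W$, and
$\Delta=\omega(a+1)-\omega(a)$. Therefore
$\omega(o)-\omega(o_k)\le\Delta(o-o_k)$, with equality only for
$o\in\{a,a+1\}$. So the height of $(z,o)$ is lower than that of $x_k$
unless $D=0$ and $o\in\{a,a+1\}$. In that case \eqref{eq:afford} gives
$e\le1$, hence $z=z^i_\ell$, and $(z,o)$ is $x_k$ or its target. We
have a certificate, and Lemma~\ref{lem:cert} applies.
\end{proof}

\subsubsection{Step 3: The data set for a formula.}

For a level $\ell$ in row $t$, let $c(\ell)=3$ if $\ell$ is the level
of a variable that occurs in $C_t$, and $c(\ell)=2$ otherwise. Call row
$t$ positive or negative according to $C_t$. The data set consists of
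these links:
\begin{enumerate}
\item $(\ell,\ell+W;2,3)$, for each variable level $\ell$ outside the
last row;
\item $(\ell,\ell+1;c(\ell),1)$, for each level $\ell$ at a position
$\pi<W$ of a positive row;
\item $(\ell,\ell+1;1,c(\ell))$, for each level $\ell$ at a position
$\pi<W$ of a negative row.
\end{enumerate}
There are at most $4LW$ observations.

\emph{Suppose that $u$ and $v$ weakly rationalize the data.} Write
$u^i_\ell=u(z^i_\ell)$. We claim that in a positive row, some variable
of the clause has $u^2_\ell>u^3_\ell$ at its level. If not, then
$u^{c(\ell)}_\ell\ge u^2_\ell$ throughout the row. Also
$z^{c(\ell)}_{\ell+1}=z^2_{\ell+1}$, because $c(\ell)=3$ only when
$\ell+1$ is a spacer. Lemma~\ref{lem:link} then shows that
$u^2_\ell\ge u^1_\ell$ implies $u^2_{\ell+1}>u^1_{\ell+1}$. At the
first level of the row $z^2_\ell=z^1_\ell$, so by induction
$u^2_\ell>u^1_\ell$ at the last level. But those two bundles also
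coincide. This proves the claim. With the inequalities reversed, the
same argument shows that in a negative row some variable of the clause
has $u^2_\ell<u^3_\ell$.

Declare a variable true if $u^2_\ell>u^3_\ell$ at its level in some
positive row. Every positive clause is then satisfied. By the links
(1), a true variable has $u^2_\ell>u^3_\ell$ in all later rows, and
these include the negative rows. So every negative clause contains a
false variable.

\emph{Suppose that the formula has a satisfying assignment.} Set
$s(z^1_\ell)=\ell$ at every level, and $s=\ell$ on all bundles of a
terminal level $\ell$. In a positive row, let $\ell^*$ be the level of
a true variable of the clause. At the nonterminal levels of the row,
choose $s(z^2_\ell)$ and $s(z^3_\ell)$ in $J_\ell$ so that
\begin{itemize}
\item both are above $\ell$, if $\ell<\ell^*$;
\item $s(z^2_\ell)>\ell>s(z^3_\ell)$, if $\ell=\ell^*$;
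\item both are below $\ell$, if $\ell>\ell^*$.
\end{itemize}
In a negative row, let $\ell^*$ be the level of a false variable of the
clause, and reverse these inequalities. We can do all this with
$s(z^2_\ell)>s(z^3_\ell)$ at the levels of true variables and
$s(z^2_\ell)<s(z^3_\ell)$ at the levels of false ones. Then
\eqref{eq:link} holds for the links (1).

For a link (2) or (3), the hypothesis of \eqref{eq:link} holds only if
$\ell<\ell^*$, since $c(\ell^*)=3$. The conclusion then holds too. This
is clear if $\ell+1<\ell^*$, and if $\ell+1=\ell^*$ it follows from
$c(\ell)=2$. By Lemma~\ref{lem:converse}, the data have a separable
rationalization. \qed

\subsection{Construction for concave separability}

We prove Theorem~\ref{thm:concave} by a reduction from graph
three-coloring, which is NP-complete \citep{garey1979}. Take a graph
with vertices $1,\dots,N$ and edge set $E$, and let $M=|E|+2N$.

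Each vertex is assigned a ray in $\Re^2_+$. Some observations force a
concave subutility to be almost linear on an initial segment of each
ray. The slope on that segment encodes a color. The remaining
observations keep ratios of slopes out of prescribed intervals.

\subsubsection{Step 1: The data set.}

Let
\begin{gather*}
h=\frac1{10MN},\qquad r=1+\frac{h^2}{400},\qquad \delta=\frac{r-1}8,\\
\Lambda=1+\frac1{200M^2},\qquad R=r\Lambda .
\end{gather*}
For $\alpha=0,1,\dots,N$ put $\theta_\alpha=1+\alpha h\in[1,2]$, and
\[y_\alpha=(\theta_\alpha,1/\theta_\alpha),\qquad
\rho_\alpha=\big(1/(2\theta_\alpha),\theta_\alpha/2\big).\]
Then $\rho_\alpha\cdot y_\beta=
1+(\theta_\alpha-\theta_\beta)^2/(2\theta_\alpha\theta_\beta)$. Hence
$\rho_\alpha\cdot y_\alpha=1$, and
\begin{equation}\label{eq:hyp}
r^{20}<1+h^2/8\le\rho_\alpha\cdot y_\beta\le\Lambda
\qquad(\alpha\ne\beta).
\end{equation}
For $i=1,\dots,M$ let $\tau_i=(M+i)/(4M)\in(\frac14,\frac12]$. Since
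$r<\Lambda$,
\begin{equation}\label{eq:spacing}
R^2<\Lambda^4<1+\frac1{2M}\le\frac{\tau_i}{\tau_{i'}}\qquad(i>i').
\end{equation}

For $t\ge0$ and $t'\ne t$, let $\langle\alpha;t\to t'\rangle$ be the
observation with inside bundle $ty_\alpha$ and prices
$(\rho_\alpha,|t-t'|)$, in which $o=2$ if $t'>t$ and $o=1$ if $t'<t$.
Thus $t'$ is the amount left for the inside goods after switching to
the other value of $o$.

An \df{exclusion} is a tuple $(\alpha,\beta,A,B)$. We use the following
$M$ exclusions, numbered from $1$ to $M$:
\[\begin{array}{ll}
(\alpha,\beta,r^{-9},r^{9})&\text{for each edge }\{\alpha,\beta\},\\
(0,\beta,1/R,1/r)\text{ and }(0,\beta,r^{21},R)&\text{for each vertex }\beta.
\end{array}\]
All of them have $1/R\le A\le B\le R$. The data set consists of
\begin{enumerate}
\item the \df{anchor} $\langle0;0\to2\rangle$;
\item a \df{calibration} $\langle\alpha;1\to-\delta\rangle$ for each
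$\alpha=0,\dots,N$;
\item for the $i$th exclusion $(\alpha,\beta,A,B)$, the observations
\[\langle\alpha;A\tau_i\to8B\tau_i\rangle\quad\text{and}\quad
\langle\beta;8\tau_i\to\tau_i\rangle.\]
\end{enumerate}

\subsubsection{Step 2: From a concave rationalization to a coloring.}

We need the necessary conditions of \cite{varian1983}, in the following
form.

\begin{lemma}\label{lem:varian}
Let $m=1$, and let $u,v$ be a concave weak rationalization. If all
entries of $x_k$ are positive, there is $\lambda_k>0$ such that
\begin{enumerate}
\item[(a)] $u(z)\le u(z_k)+\lambda_kp_k\cdot(z-z_k)$ for all $z$;
\item[(b)] $(z,o)\succeq x_k$ implies
$u(z)\ge u(z_k)+\lambda_kq_k(o_k-o)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $X=(u(z_k),o_k)$ is interior to the domain of $v$, so $v$ is
continuous near $X$. The sets
\begin{align*}
S&=\{(t,o):t\le u(z)\text{ for some $(z,o)$ affordable at }k\},\\
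T&=\{(t,o):v(t,o)>v(X)\}
\end{align*}
are convex and disjoint. As $X$ lies in $S$ and in the closure of $T$,
a line through $X$ separates them. For small $\ep>0$, the points
$X+(\ep,0)$ and $X+(0,\ep)$ are interior to $T$. So the normal that
points toward $T$ has positive entries, and we can write it as
$(1,\lambda_kq_k)$. If $(z,o)\succeq x_k$, then $(u(z),o+\ep)\in T$ for
every $\ep>0$, which gives (b). For $z$ near $z_k$, the point
$(u(z),\,o_k-p_k\cdot(z-z_k)/q_k)$ lies in $S$. This gives (a) near
$z_k$, and then everywhere by concavity.
\end{proof}

Let $u,v$ be a concave weak rationalization of our data set, normalized
so that $u(0)=0$. Put $f_\alpha(t)=u(ty_\alpha)$ and
$b_\alpha=f_\alpha(1)>0$. By concavity,
\begin{equation}\label{eq:chord}
f_\alpha(t)\ge b_\alpha t\quad(0\le t\le1),\qquad
f_\alpha(t)\le b_\alpha t\quad(t\ge1).
\end{equation}
By (a), the multiplier of an observation $\langle\alpha;t\to t'\rangle$
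with $t>0$ is a supergradient of $f_\alpha$ at $t$.

Let $\kappa_\alpha$ be the multiplier of the calibration for $\alpha$.
The bundle $(y_\alpha,1)$ is affordable at the anchor, because
$\rho_0\cdot y_\alpha<2$. So $(0,2)\succeq(y_\alpha,1)$, and (b)
applies. Using also (a) at $z=0$, we obtain
\begin{equation}\label{eq:kappa}
b_\alpha/(1+\delta)\le\kappa_\alpha\le b_\alpha.
\end{equation}
Now (a), at $z=y_\beta$ and at $z=ty_\alpha$, gives
\begin{gather}
b_\beta\le b_\alpha+\kappa_\alpha(\Lambda-1)\le\Lambda b_\alpha,\label{eq:range}\\
f_\alpha(t)\le b_\alpha-\kappa_\alpha(1-t)\le
b_\alpha\frac{t+\delta}{1+\delta}<b_\alpha(t+\delta)
\quad(0\le t\le1).\label{eq:linear}
\end{gather}

\begin{lemma}\label{lem:excl}
For each exclusion $(\alpha,\beta,A,B)$, either $b_\beta/b_\alpha<rA$
or $b_\beta/b_\alpha>B/r$.
\end{lemma}

\begin{proof}
Let $j=\langle\alpha;A\tau\to8B\tau\rangle$ and
$k=\langle\beta;8\tau\to\tau\rangle$ be its two observations. Since
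$R<2$, we have $\frac18<A\tau<1$. Also $\tau<1<8\tau$.

Suppose that $x_j\succeq x_k$. By (b) and (a) at $k$, and then
\eqref{eq:chord},
\[f_\alpha(A\tau)\ge f_\beta(8\tau)-7\tau\lambda_k\ge f_\beta(\tau)\ge b_\beta\tau.\]
By \eqref{eq:linear}, the left side is less than
$b_\alpha(A\tau+\delta)\le(1+8\delta)b_\alpha A\tau=rb_\alpha A\tau$.
Hence $b_\beta/b_\alpha<rA$.

Suppose instead that $x_k\succeq x_j$. Supergradients of $f_\alpha$ are
nonincreasing, so $\lambda_j\ge\kappa_\alpha$. By (b) at $j$, together
with \eqref{eq:chord} and \eqref{eq:kappa},
\[8\tau b_\beta\ge f_\beta(8\tau)\ge f_\alpha(A\tau)+\lambda_j(8B-A)\tau
\ge\frac{8B\tau\,b_\alpha}{1+\delta}.\]
Hence $b_\beta/b_\alpha\ge B/(1+\delta)>B/r$.
\end{proof}

By \eqref{eq:range}, every ratio $b_\beta/b_0$ lies in $[r/R,R/r]$. So
the two exclusions for the vertex $\beta$ put $\log_r(b_\beta/b_0)$ in
the interval $(-2,22)$. The exclusion for an edge makes these
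logarithms differ by more than $8$ at its two ends. The intervals
$(-2,6]$, $(6,14]$ and $(14,22)$ therefore define a proper
three-coloring.

\subsubsection{Step 3: From a coloring to a concave rationalization.}

Given a proper three-coloring, let $b_\alpha$ be $1$, $r^{10}$ or
$r^{20}$ according to the color of $\alpha$, and let $b_0=1$. Then
\begin{equation}\label{eq:outside}
b_\beta/b_\alpha\notin[A,B]\quad\text{for every exclusion }(\alpha,\beta,A,B).
\end{equation}
For $z=(\zeta_1,\zeta_2)$ and $0<\ep<\frac12$, define
\[u(z)=\min_{0\le\alpha\le N}b_\alpha\big(\rho_\alpha\cdot z-
\ep\,|\zeta_1/\theta_\alpha-\theta_\alpha\zeta_2|\big).\]
This function is concave, increasing and homogeneous of degree one. By
\eqref{eq:hyp}, $b_\alpha\rho_\alpha\cdot y_\beta>b_\beta$ when
$\alpha\ne\beta$. So $u(y_\beta)=b_\beta$ for all $\beta$ if $\ep$ is
small, and then
\begin{equation}\label{eq:ray}
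u(z)\le b_\alpha\rho_\alpha\cdot z,\quad
\text{with equality exactly on the ray through }y_\alpha.
\end{equation}

To obtain $v$, we form a \df{reduced} data set with two goods. The
observation $k=\langle\alpha;t\to t'\rangle$ becomes the bundle
$(s_k,o_k)=(b_\alpha t,o_k)$ at prices $(1,b_\alpha|t-t'|)$. Let $I_k$
be the closed interval with endpoints $b_\alpha t$ and $b_\alpha t'$.
Call $k$ \df{high} if $o_k=2$ and \df{low} if $o_k=1$. In the reduced
data:
\begin{itemize}
\item if $j$ is high, then $s_j=\min I_j$, and $(s,1)$ is affordable at
$j$ exactly when $s\le\max I_j$;
\item if $k$ is low, then $s_k=\max I_k$, and $(s,2)$ is affordable at
$k$ exactly when $s\le\min I_k$.
\end{itemize}

\begin{lemma}\label{lem:sarp}
The reduced data set satisfies the strong axiom.
\end{lemma}

\begin{proof}
We first show that no low interval is contained in a high interval. The
interval of a calibration contains negative numbers, and no high
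interval does. The other low intervals have the form
$[b_\beta\tau_i,8b_\beta\tau_i]$. They reach beyond $2$, so they are
not contained in the anchor's interval $[0,2]$. Such an interval is
contained in the high interval
$[b_\alpha A\tau_{i'},8b_\alpha B\tau_{i'}]$ of exclusion $i'$ only if
\[A\le\frac{b_\beta\tau_i}{b_\alpha\tau_{i'}}\le B.\]
For $i=i'$ this contradicts \eqref{eq:outside}. For $i\ne i'$ it gives
$R^{-2}\le\tau_i/\tau_{i'}\le R^2$, which contradicts
\eqref{eq:spacing}.

Now take a cyclic sequence of observations in which each bundle is
affordable at the preceding observation. On a step that leaves $o$
unchanged, the first coordinate does not increase. So if $o$ is
constant on the cycle, all the bundles are equal.

Otherwise, let $s^*$ be the largest first coordinate of a low
observation on the cycle. Going backwards from such an observation, we
find a low $k$ with $s_k=s^*$ whose predecessor $j$ is high. Then
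$\max I_j\ge s^*\ge\max I_{k'}$ for every low $k'$ on the cycle. As
$I_{k'}\not\subseteq I_j$, we have $\min I_{k'}<s_j$. So every step
from low to high arrives at a first coordinate below $s_j$, and steps
from high to high do not raise it. The cycle cannot return from $k$ to
$j$, a contradiction.
\end{proof}

Let $v$ be the function that Lemma~\ref{lem:MR} provides for the
reduced data. If $(z,o)$ is affordable at
$k=\langle\alpha;t\to t'\rangle$, then by \eqref{eq:ray}
\[u(z)+b_\alpha q_ko\le b_\alpha(\rho_\alpha\cdot z+q_ko)\le s_k+b_\alpha q_ko_k.\]
So $(u(z),o)$ is affordable in the reduced observation, and
$v(u(z),o)<v(s_k,o_k)$ unless $(u(z),o)=(s_k,o_k)$. In that case both
inequalities are equalities. Then $z$ lies on the ray through
$y_\alpha$ and $\rho_\alpha\cdot z=t$, so $(z,o)=x_k$. Since
$s_k=u(z_k)$, the pair $u,v$ is a concave separable rationalization.
\qed

\subsection{Some remarks on the proof}

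1) Two outside bundles give a single map $G$, which says how much
subutility compensates for a switch between them. Its powers commute,
so only the net number of switches along a cycle matters. Three outside
bundles give two maps, which need not commute. In
Theorem~\ref{thm:concave} concavity does the work of the second map,
since it carries the same slopes $b_\alpha$ to all the scales $\tau_i$.

2) The restrictions in Theorems~\ref{thm:three} and~\ref{thm:concave}
cannot be tightened unless P${}={}$NP. If $n=1$ or $m=0$,
Lemma~\ref{lem:MR} shows that both tests reduce to the strong axiom. If
$O=\{o^0\}$, both reduce to the strong axiom for the observations
$(z_k,p_k)$. Indeed, take $u$ and $\lambda_k$ from Lemma~\ref{lem:MR},
and let
\[w(o)=\sum_{i=1}^m\min\{\ep(o-o^0)_i,\ (o-o^0)_i/\ep\}.\]
For small $\ep$ we have $w(o)<\lambda_kq_k\cdot(o-o^0)$ whenever
$o\ne o^0$, so $u+w$ is a concave rationalization.

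3) Hardness extends to every fixed $n\ge2$ and $m\ge1$. Add goods that
have price one and are never bought. A rationalization of the enlarged
data restricts to one of the original data. In the other direction, a
certificate remains a certificate. In the concave construction, add
half of the total quantity of the new inside goods to $u$, and half of
the total quantity of the new outside goods to the first argument of
$v$. Since $b_\alpha\ge1$, the last paragraph of Step~3 still applies.

4) In both reductions, a yes-instance has a rationalization in the
sense of \eqref{eq:rat}, while a no-instance does not even have a weak
rationalization of the required kind. So the hardness results also hold
when the chosen bundle need not be the unique maximizer. All entries
are ratios of polynomially bounded integers, so they hold in the strong
sense. The subutility built for Theorem~\ref{thm:concave} is
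homogeneous, so that theorem remains true if $u$ must also be
homogeneous of degree one.

5) A certificate involves only the bundles in $Z\times O$. Hence
Theorems~\ref{thm:two} and~\ref{thm:three} are unchanged if the outside
bundles in $O$ are the only ones available to the consumer, as in the
example of labor force participation.

\end{document}
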